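# Time-Decaying Bandits with an Unknown Decay Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying bandit, arms arrive over time and the mean reward of each arm is a function of its age. Komiyama and Qin obtained regret $\tilde O(d\sqrt{Kn})$ for $K$ arms and $n$ rounds when these curves are combinations of $d$ known basis functions. We show that when arms are plentiful, the basis need not be known. Suppose that the arrivals and curves are fixed in advance, and that the curves lie in an unknown $d$-dimensional space and are $L$-Lipschitz in the logarithm of age. Every convex decay meets the last condition with $L=2$. We give an algorithm that knows only $n,K,d,L$ and has expected regret $\tilde O\big(d^{3/2}(\sqrt{Kn}+L^{1/2}n^{5/6})\big)$, without any diversity or incoherence assumption. For fixed $d$ and $K\ge Ln^{2/3}$, this is minimax optimal up to logarithmic factors. We also prove a lower bound of $\Omega(\sqrt{Kn}+L^{1/3}n^{2/3})$ for $K\ge4$ and $L\le n/64$, even when $d=1$, so an additive term polynomial in $L$ and $n$ is unavoidable. The algorithm is not computationally efficient.

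## 1 Introduction

A news portal that chooses which article to display faces a multi-armed bandit problem in which articles keep arriving and the click-through rate of each one changes with its age. Komiyama and Qin [12] modeled this as the *time-decaying bandit*. The reward curve of each arm is a linear combination of $d$ basis functions shared by all arms. By running one linear bandit [1] per arm, they obtained regret $\tilde O(d\sqrt{Kn})$.

This guarantee requires the designer to supply the basis, although the law by which attention decays is rarely known. Other work avoids a basis by assuming only bounded variation [7], monotonicity [17] or Lipschitz continuity [19], and proves lower bounds of order $K^{1/3}n^{2/3}$. With $\tau=n/K$ visits per article, the regret per article then rises from $\tau^{1/2}$ to $\tau^{2/3}$. Work on arriving arms with constant means [21] does not address this gap. We ask whether the faster rate comes from knowing the basis or merely from its existence.

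The closest results concern lifelong linear bandits, where an unknown shared subspace can be learned at a lower-order cost, with [16] or without [8, 9] an assumption that the tasks are diverse. There the tasks come one at a time and can be probed in any direction. Our arms overlap in time and compete for the same pulls. Each pair of an arm and an age is available only once, and one misjudged arm can cause regret for the whole horizon. Methods for low-rank bandits such as [11] rely on incoherence and on sampling entries at will. Reductions to regression [10, 15] multiply the number of arms by the number of parameters, which gives $K\sqrt{dn}$ at best.

To see the main difficulty, arrange the means in a matrix whose rows are the arms, oldest first, and whose columns are the ages. When an arm turns out to have an unfamiliar curve, we can follow it from then on and use it as a feature. But this helps only *younger* arms at *later* ages. Low rank therefore does not keep the number of such discoveries near $d$, and searching all arms afresh after each one is too expensive.

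Our main observation is that the discoveries fall into $\tilde O(d)$ antichains of the matrix. Hence they meet only $\tilde O(d2^k)$ of the $4^k$ boxes in a $2^k\times2^k$ grid, and we can afford to search more intensively near earlier discoveries at every scale. This handles old arms. Young arms may change too fast to be measured individually. For them we eliminate candidate bases by betting tests, and we learn at the same time which tests to trust.

The paper makes two contributions.

1. For curves of rank $d$ that are $L$-Lipschitz in log-age, we attain regret $\tilde O(d^{3/2}\sqrt{Kn})$ without the basis whenever $K\ge Ln^{2/3}$ (Theorem 1). To our knowledge, this is the first such guarantee for time-decaying bandits.
2. We show that the rate $\sqrt{Kn}$ is impossible in this class when $4\le K\ll L^{2/3}n^{1/3}$, even if all arms have the same curve (Theorem 2).

Several ingredients are borrowed: adding an unexplained task as a feature [6], random re-exploration [4, 20], testing a learner against its own regret bound [2], and eliminating representations on randomly chosen tasks [8]. We also use barycentric spanners [5], confidence widths inflated for misspecification [13], multiplicative weights [14] and testing by betting [18].

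## 2 Problem Setup

There are $n$ rounds and at most $K\le n$ arms. Arm $i$ arrives in round $t_i$, where $1=t_1\le t_2\le\cdots$, and remains available afterwards. Its age in round $t\ge t_i$ is $a_{i,t}=t-t_i+1$. It has an unknown curve $g_i:[n]\to[0,1]$, and its mean reward is $\mu_{i,t}=g_i(a_{i,t})$. The curves and arrival times are arbitrary but fixed in advance. The learner sees each arrival when it happens.

In round $t$ the learner pulls an available arm $I_t$ and observes an independent reward $r_t\in[0,1]$ with mean $\mu_{I_t,t}$. Let $\mu_t^*$ be the largest mean of an available arm. The regret is
$$\mathrm R(n)=\sum_{t=1}^n(\mu_t^*-\mu_{I_t,t}).$$

We make two assumptions, with $L\ge1$.

- **(A1)** The curves span a subspace of $\mathbb R^n$ of dimension at most $d$.
- **(A2)** $|g_i(a)-g_i(a')|\le L\,|\ln(a/a')|$ for all $i,a,a'$.

Assumption (A1) is the model of [12] with the basis hidden, counting the constant function in $d$. A convex nonincreasing curve has $g(a)-g(a+1)\le1/a$, so it satisfies (A2) with $L=2$. This covers exponential decays, power laws and their mixtures, at all time scales. Assumption (A2) also allows curves that rise before they fall.

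The learner knows $n,K,d,L$. The notation $\tilde O$ hides absolute constants and powers of $\ln n$ only.

## 3 Algorithm

In every round each arm submits a *bid*, which is meant to be an upper bound on its mean. The highest bidder is normally pulled. Some rounds are used for *audits*, which look for bids that are too low.

### 3.1 Parameters and Bidders

Let $\epsilon_0=\max\{\sqrt{K/n},\,L^{1/2}n^{-1/6}\}$. We assume that $d^{3/2}\epsilon_0\le1/16$ and that $n$ exceeds an absolute constant, since otherwise our regret bound is trivial. Set
$$\epsilon=1/\lfloor1/\epsilon_0\rfloor,\quad \bar K=\epsilon^2n,\quad \gamma=\epsilon/L,\quad \iota=\lceil10\ln n\rceil,\quad D=d\iota,\quad \zeta=5D\epsilon .$$
Let $M=2^\kappa$ be the least power of two with $M\ge1+\gamma^{-1}\ln n$. Put $\ell=\epsilon^{-2}$ and $W=16\iota^2\ell M$. Then
$$K\le\bar K,\qquad M\le\epsilon\bar K,\qquad WM^2=\tilde O(L^3\epsilon^{-5})=\tilde O(\epsilon n).\tag{1}$$

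Ages with the same value of $\lfloor\gamma^{-1}\ln a\rfloor$ form a *block*. There are at most $M$ blocks. Time is divided into *epochs* of $\ell$ rounds and *seasons* of $W$ rounds. An arm is *old* in a season if its age in the first round of that season is at least $W$, and *young* otherwise. Each arm is young in at most two seasons. By (A2), a curve varies by at most $\epsilon$ within a block, and the mean of an old arm varies by at most $\epsilon$ within an epoch.

A *bidder* serves one arm for an interval of rounds, called a *run*. In each round it receives a feature vector $x\in[0,1]^D$, padded with zeros if necessary. Suppose that it has received $N$ rewards $r_s$, in rounds with features $x_s$ and bids $b_s$. Define
$$A=I+\sum_{s}x_sx_s^\top,\qquad \hat\theta=A^{-1}\sum_s r_sx_s,\qquad w(x)=\zeta+(\beta+\zeta\sqrt N)\|x\|_{A^{-1}},$$
where $\beta=2\sqrt{D\iota}$. The bidder bids $\hat\theta^\top x+w(x)$, clipped to $[0,1]$. It also has a budget
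$$F(N)=2\zeta N+2(\beta+\zeta\sqrt N)\sqrt{D\iota N}+\sqrt{\iota N}=\tilde O(d\sqrt N+d^{3/2}\epsilon N).$$
Once $\sum_{s\le N}(b_s-r_s)>F(N)$, it bids $0$ for the rest of the run.

Audit rewards are kept separately. If an arm has $N$ audit rewards with average $\bar r$, its *audit interval* is $\bar r\pm(\sqrt{\iota/N}+\epsilon)$, or the whole line if $N=0$. For an old arm we use only the audit rewards of the current epoch. For a young arm we use only those of the current season and its current block.

### 3.2 Old Arms

The *cell* of an old arm $i$ in an epoch is $(i,a_{i,t})$, where $t$ is the first round of the epoch.

**Nodes.** We maintain a tree whose root has level $0$. Every other node $v$ is created by *promoting* an arm at the end of an epoch. It records that arm's cell $(i_v,a_v)$ and the last round $T_v$ of the epoch. Its parent is the node that the arm was using, and its level is one more than its parent's.

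The root is available to all arms. Node $v$ is *available* to arm $i$ in an epoch starting at $t$ if
$$i\ge i_v,\qquad a_{i,t}\ge a_v,\qquad t>T_v+W.$$
Availability persists in time and is inherited by ancestors. An old arm uses an available node of highest level, and switches only when it can increase its level.

**Features.** After its creation, node $v$ collects *calibration samples* of arm $i_v$. For $a\ge a_v$, let $\hat g_v(a)$ be the average of the last $\iota\ell$ such samples taken before time
$$\bar t=\max\{t_{i_v}+a-1,\;T_v+2\gamma W\},$$
or $0$ if there are fewer. An arm $i$ using node $v$ has one feature $\hat g_{v'}(a_{i,t})$ for each non-root node $v'$ on the path to $v$. Availability gives $\bar t\le t$, so these features are known in time.

**Tiles.** Cells with the same block and the same value of $\lceil iM/\bar K\rceil$ form a *tile*. A tile is *marked* once it contains the cell of a node. An arm whose cell lies in a marked tile is *exempt* in that epoch, and uses the single feature $1$ instead. The bidder of an old arm restarts whenever the source of its features, a node or a marked tile, changes.

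**Tickets.** For $0\le k\le\kappa$, cells with the same pair $(\lceil2^ki/\bar K\rceil,\lceil2^ka/n\rceil)$ form a *box* of depth $k$. At the start of an epoch, let $k_i$ be the largest depth of a box containing both the cell of arm $i$ and the cell of a node, or $0$ if there is none. Put
$$\pi_i=2^{k_i}/(\epsilon\bar K)\le1.$$
Each old arm independently draws $z_i\in\{0,\dots,1/\epsilon\}$ with $\Pr(z_i\ge z)=\pi_i/z$ for $1\le z\le1/\epsilon$. Thus $\mathbb Ez_i\le\iota\pi_i$.

**Promotion.** An old arm is *convicted* in an epoch if the lower end of its final audit interval exceeds one of its bids in that epoch. The epoch is *open* if it starts after $T_v+W$ for every existing non-root node $v$. At the end of an open epoch, consider the convicted arms that are not exempt and whose nodes have level below $D$. If there are any, we promote one with the smallest $\pi_i$. We denote this value by $\pi_v$ for the new node $v$.

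### 3.3 Young Arms

Let $\Phi$ be the set of maps $\phi:[n]\to\{0,\epsilon,\dots,1\}^d$ that are constant on blocks. Let $\Theta=(\epsilon\mathbb Z\cap[-1,1])^d$. Then $H:=\ln|\Phi|\le DM$ and $\ln|\Theta|\le D$.

We maintain a set $\mathcal V$ of surviving candidates, initially $\Phi$, and weights $q(\psi)$ for $\psi\in\Phi$, initially $1$. In each season, a young arm starts a fresh bidder for every $\phi\in\mathcal V$, with features $\phi(a_{i,t})$ and bids $b^\phi_{i,t}$. The arm bids the average of these bids, or $0$ if $\mathcal V$ is empty. We also draw a uniform residue modulo $M$ for the season. The young arms whose indices have this residue are *watched*.

At the end of the season, we say that $\psi\in\Phi$ *accuses* $\phi\in\mathcal V$ if, for some young arm $i$ and some $\theta\in\Theta$,
$$S=\sum_t\Big(\lambda_t(r_t-b^\phi_{i,t})-\tfrac18\lambda_t^2\Big)\ge2D,\qquad \lambda_t=\big(\theta^\top\psi(a_{i,t})-\zeta-b^\phi_{i,t}\big)_+ .\tag{2}$$
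The sum is over the audit pulls of $i$ in that season. We remove $\phi$ from $\mathcal V$ if its accusers hold at least a fraction $1/n$ of the total weight. We then multiply each $q(\psi)$ by $1+\rho(\psi)$. Here $\rho(\psi)$ is the fraction of the season's candidates that $\psi$ accused and that were not removed.

**Algorithm 1.** In each round $t$:

1. Perform the updates above that are due at the start of a season or epoch.
2. Collect the bids. Let $u_t$ be the highest bid and $J_t$ its arm.
3. Choose one of four round types uniformly at random.
   - *Main.* Pull $J_t$ and give the reward to its bidder or bidders.
   - *Calibration.* Select each non-root node $v$ with probability $W/(\iota(W+t-T_v))$. If $v$ is selected, pull $i_v$ as a calibration sample for $v$.
   - *Old audit.* If some $z_i$ is positive, pick an old arm $i$ with probability proportional to $z_i$. Pull it if it has fewer than $\iota z_i^2$ audit rewards in this epoch and the upper end of its audit interval exceeds $u_t$.
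   - *Young audit.* Pick an available watched arm uniformly, if there is one. Pull it if the upper end of its audit interval exceeds $u_t$.
4. If step 3 made no pull, pull $J_t$ and discard the reward.
5. Perform the updates that are due at the end of an epoch or season.

The times $T_v$ are more than $W$ apart. The calibration probabilities therefore sum to at most $(1+\ln n)/\iota\le1$, and at most one node is selected per round.

## 4 Regret Bound

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 satisfies*
$$\mathbb E\,\mathrm R(n)=\tilde O\Big(d^{3/2}\big(\sqrt{Kn}+L^{1/2}n^{5/6}\big)\Big).$$
*In particular, $\mathbb E\,\mathrm R(n)=\tilde O(d^{3/2}\sqrt{Kn})$ when $K\ge Ln^{2/3}$.*

It suffices to prove the bound $\tilde O(d^{3/2}\epsilon n)$. The budgets will control the loss from bids that are too high, and the audits will control the loss from bids that are too low.

### 4.1 Preliminaries

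We generate the process from independent primitives: the round types, a separate reward table for each type, and a separate seed for each random choice. This does not change its law.

Let $\mathcal O_e$ be the $\sigma$-field generated by all primitives except those of old audits, including tickets, in epoch $e$ and later. Define $\mathcal Y_s$ likewise for young audits, including residues, in season $s$ and later. Audits affect bids only through the updates at the ends of epochs and seasons. Hence **all bids in epoch $e$ are $\mathcal O_e$-measurable, and all bids in season $s$ are $\mathcal Y_s$-measurable.**

Call a bidder *well specified* if there is a $\theta$ with $\|\theta\|_2^2\le D$ such that $|\mu_{i,t}-\theta^\top x|\le\zeta$ throughout its run.

**Lemma 1.** *Every bidder satisfies $\sum_{s\le N}(b_s-r_s)\le F(N)+1$ for all $N$. For each run, outside an event of probability $2ne^{-\iota}$, a well-specified bidder never bids below its arm's mean.*

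*Proof.* The first claim follows from the budget rule, since $F$ is increasing and rewards are nonnegative.

For the second, let $\xi_s$ be the reward noise, which is conditionally $\frac12$-sub-Gaussian, and let $A_N$ be the matrix after $N$ rewards. By [1, Theorem 1 and Lemma 11], with probability $1-\delta$, for all $N$,
$$\Big\|\sum_{s\le N}\xi_sx_s\Big\|^2_{A_N^{-1}}\le\tfrac12\ln\frac{\sqrt{\det A_N}}{\delta},\qquad \sum_{s\le N}\min\{1,\|x_s\|^2_{A_{s-1}^{-1}}\}\le2\ln\det A_N .$$
Take $\delta=e^{-\iota}$ and note that $2\ln\det A_N\le2D\ln(1+n)\le D\iota$. Noise, regularization and past misspecification contribute at most $\sqrt{D\iota}$, $\sqrt D$ and $\zeta\sqrt N$ times $\|x\|_{A^{-1}}$ to the prediction error. Thus $|\hat\theta^\top x-\mu_{i,t}|\le w(x)$.

Until the budget is exceeded, each bid therefore lies between the mean and the mean plus $\min\{1,2w(x)\}$. By Cauchy–Schwarz, these excesses sum to at most $F(N)-\sqrt{\iota N}$. By Azuma's inequality, $-\sum_{s\le N}\xi_s\le\sqrt{\iota N}$ for all $N$, except with probability $ne^{-2\iota}$. So the budget is never exceeded. ∎

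Choose a basis of the span of the curves, from among the curves themselves, with maximal volume. By Cramer's rule, every $g_i$ has coefficients in $[-1,1]$ in this basis. Make the basis constant on blocks and round its values and the coefficients to multiples of $\epsilon$. This gives $\phi^*\in\Phi$ and $\theta_i\in\Theta$ with
$$|g_i(a)-\theta_i^\top\phi^*(a)|\le2d\epsilon\le\zeta\quad\text{for all }i,a.\tag{3}$$
In particular, all bidders that use $\phi^*$ are well specified.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which:*

- *(i) no well-specified bidder of an old arm, and no bidder using $\phi^*$, bids below its arm's mean;*
- *(ii) every audit interval contains the arm's current mean, and for an old arm it contains all its means in the epoch;*
- *(iii) every feature $\hat g_v(a)$ that is used is within $4\epsilon$ of $g_{i_v}(a)$;*
- *(iv) $\phi^*$ is never removed from $\mathcal V$.*

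*Proof.* Part (i) follows from Lemma 1. Part (ii) follows from Azuma's inequality and the variation bound of $\epsilon$.

For (iii), let $\sigma=\bar t-T_v\ge2\gamma W$. The window of length $\gamma(W+\sigma)$ ending at $\bar t$ lies after $T_v$. Each of its rounds independently gives a sample for $v$ with probability at least $W/(4\iota(W+\sigma))$. The expected number of samples is thus at least $\gamma W/(8\iota)\ge2\iota\ell$. By a Chernoff bound, the window contains at least $\iota\ell$ samples except with probability $e^{-\iota}$.

The age $\bar a$ of arm $i_v$ at time $\bar t$ satisfies $\bar a\ge W+\sigma$ and $a\le\bar a\le a+\ell+2\gamma W\le(1+3\gamma)a$. All ages in the window therefore lie in $[(1-\gamma)a,(1+3\gamma)a]$, and (A2) bounds the bias by $3\epsilon$. The average noise of any given $\iota\ell$ consecutive samples is at most $\epsilon$ in absolute value, except with probability $2e^{-2\iota}$.

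For (iv), condition on $\mathcal Y_s$ and suppose that no bid of $\phi^*$ in season $s$ is below the mean. By Hoeffding's lemma, for $\phi=\phi^*$ the exponential of the partial sums in (2) is a supermartingale. A fixed $\psi$ therefore accuses $\phi^*$ with probability at most $K|\Theta|e^{-2D}\le ne^{-\iota}$. By Markov's inequality, the accusers hold a fraction $1/n$ of the weight with probability at most $n^2e^{-\iota}$.

A union bound gives total failure probability $O(n^4e^{-\iota})\le n^{-3}$. ∎

### 4.2 Old Arms

The next lemma is deterministic. It is the reason why the repeated searches are affordable.

**Lemma 3.** *There are at most $2DM$ non-root nodes. Moreover,*
$$\sum_{\text{epochs}}\ \sum_{i\text{ old}}\pi_i=\tilde O(d\epsilon n),\qquad \sum_v\frac{\ell}{\pi_v}=\tilde O(d\epsilon n),$$
*and old arms have $\tilde O(d\bar K)$ runs in total.*

*Proof.* We first show that the cells of two nodes at the same level are incomparable in the coordinatewise order. Let $v$ be created before $v'$. If $(i_v,a_v)\le(i_{v'},a_{v'})$, then $v$ was available to $i_{v'}$ in the open epoch that created $v'$, so $v'$ has a higher level. If $(i_v,a_v)\ge(i_{v'},a_{v'})$, then $t_{i_v}+a_v\ge t_{i_{v'}}+a_{v'}$, which contradicts the order of the two epochs.

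An antichain meets at most $2p$ rectangles of a $p\times p$ grid of intervals: along the antichain, one grid index is nondecreasing and the other is nonincreasing. There are at most $D$ non-root levels. Hence the nodes meet at most $2DM$ tiles, and at most $D2^{k+1}$ boxes of depth $k$. Exempt arms are not promoted, so distinct nodes lie in distinct tiles. This proves the first claim.

A box of depth $k$ involves at most $2\bar K/2^k$ arms. Since $n/\ell=\bar K$, each of them has its cell in the box in at most $2\bar K/2^k$ epochs. The first sum is therefore at most
$$\sum_{k=0}^{\kappa}D2^{k+1}\cdot\frac{4\bar K^2}{4^k}\cdot\frac{2^k}{\epsilon\bar K}=8D(\kappa+1)\epsilon n.$$

A node created with $k_i=k$ has $\ell/\pi_v=\epsilon n/2^k$. If $k<\kappa$, it is the first node in its box of depth $k+1$, so there are at most $D2^{k+2}$ such nodes. For $k=\kappa$ there are at most $2DM=D2^{\kappa+1}$. The second sum is thus at most $4D(\kappa+1)\epsilon n$.

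Finally, an arm changes its node at most $D$ times, and each marked tile causes at most two restarts for each of its at most $2\bar K/M$ arms. This gives $O(D\bar K)$ runs. ∎

**Lemma 4.** *On $\mathcal E$, if arm $j$ is convicted in an open epoch, then that epoch creates a node $v$ with $\pi_v\le\pi_j$.*

*Proof.* For a node $v$, put $G_v=\epsilon^2I_n+\sum_{v'}g_{i_{v'}}g_{i_{v'}}^\top$, summing over the non-root nodes on the path to $v$. Suppose that $g_i^\top G_v^{-1}g_i\le1$. Taking a least-norm solution, we can write
$$g_i=\sum_{v'}\theta_{v'}g_{i_{v'}}+\epsilon y\qquad\text{with}\qquad \|\theta\|_2^2+\|y\|_2^2\le1.$$
By Lemma 2(iii), the bidder of arm $i$ at node $v$ has approximation error at most $\epsilon+4\epsilon\sqrt D\le\zeta$, so it is well specified. An exempt arm's bidder is also well specified, because its mean varies by at most $2\epsilon$ during the run.

By Lemma 2(ii), a convicted arm has bid below its mean. By Lemma 2(i), it is therefore not exempt, and $g_i^\top G_v^{-1}g_i>1$ at its node $v$. By the matrix determinant lemma, every promotion at least doubles $\det G_v$ from parent to child. By (A1),
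$$\det(G_v/\epsilon^2)\le(1+Dn/\epsilon^2)^d\le n^{4d}.$$
All levels are thus at most $4d\log_2n<D$. Arm $j$ is eligible for promotion, and the promotion rule gives the claim. ∎

Let $\mu_t^{\rm o}$ and $\mu_t^{\rm y}$ be the largest means of available old and young arms, or $0$ if there are none.

**Lemma 5.** $\mathbb E\sum_t(\mu_t^{\rm o}-u_t)_+=\tilde O(d\epsilon n)$.

*Proof.* The type of a round is independent of its bids. Up to a factor of $4$, it therefore suffices to sum over old-audit rounds. Epochs that are not open contain at most $2DMW=\tilde O(d\epsilon n)$ rounds.

Fix an open epoch $e$ that has an old arm, and condition on $\mathcal O_e$. Let $j$ be the best old arm in its first round, so that $\mu_t^{\rm o}\le\mu_{j,t}+2\epsilon$ throughout the epoch. For each power of two $h\in[8\epsilon,1]$, let $R_h$ count the old-audit rounds with $\mu_{j,t}-u_t\ge h$. The epoch contributes at most
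$$18\epsilon\ell+2\sum_hhR_h,\tag{4}$$
and there are at most $\iota$ values of $h$.

Put $\Pi=\sum_i\pi_i$ and suppose that $hR_h\ge32\iota(\iota\Pi+1/\epsilon)$. With probability $\pi_jh/8$ we have $z_j\ge8/h$. Independently, $\sum_{i\ne j}z_i\le2\iota\Pi$ with probability at least $1/2$. Given both events, the expected number of times $j$ is picked in the $R_h$ rounds is at least
$$\frac{8R_h/h}{2\iota\Pi+1/\epsilon}\ge\frac{128\iota}{h^2}.$$
By Chebyshev's inequality, it is picked at least $64\iota/h^2$ times in these rounds with probability at least $1/2$.

On $\mathcal E$, each such pick results in a pull unless the quota $\iota z_j^2\ge64\iota/h^2$ has been reached. In either case, $j$ ends the epoch with at least $64\iota/h^2$ audit rewards. Its audit interval then has length at most $h/4+2\epsilon\le h/2$. In any of the $R_h$ rounds, the lower end of this interval exceeds $u_t$, and hence the bid of $j$. So $j$ is convicted.

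We have shown that $p_e:=\Pr(j\text{ is convicted or }\mathcal E\text{ fails}\mid\mathcal O_e)\ge\pi_jh/32$ under our supposition. Since $R_h\le\ell$, in all cases
$$hR_h\le32\iota(\iota\Pi+1/\epsilon)+32\,p_e\,\ell/\pi_j .$$
By Lemma 4 and $\ell/\pi_j\le n$,
$$\mathbb E\sum_{e\text{ open}}p_e\,\ell/\pi_j\le\mathbb E\sum_v\ell/\pi_v+n^2\Pr(\mathcal E^c).$$
Now sum (4) over the at most $\bar K+1$ epochs and apply Lemma 3. ∎

### 4.3 Young Arms

**Lemma 6.** $\mathbb E\sum_t(\mu_t^{\rm y}-u_t)_+=\tilde O(d\epsilon n)$.

*Proof.* Again it suffices to sum over young-audit rounds. Let $f_s$ be the fraction of the candidates in season $s$ that $\phi^*$ accuses. We take all fractions to be $0$ once $\mathcal V$ is empty. We first show that, deterministically,
$$\sum_sf_s\le3(H+1).\tag{5}$$

The fractions of candidates removed in successive seasons sum to at most $H+1$, because $|\mathcal V|$ starts at $e^H$. The accusers of any candidate that is not removed hold less than a fraction $1/n$ of the weight. Hence the $q$-weighted average of $\rho(\psi)$ is at most $1/n$ in each season, and the total weight never exceeds $e^{H+1}$. Since $\ln(1+\rho)\ge\rho/2$ on $[0,1]$, the values $\rho(\phi^*)$ sum to at most $2(H+1)$. Adding the two bounds gives (5).

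Fix a season $s$ and condition on $\mathcal Y_s$. Its $K_s$ young arms have consecutive indices, so at most $Q=K_s/M+1$ are watched. For $\phi\in\mathcal V$ define
$$\lambda^\phi_{i,t}=\big(\theta_i^\top\phi^*(a_{i,t})-\zeta-b^\phi_{i,t}\big)_+ .$$
By (3),
$$\lambda^\phi_{i,t}\le(\mu_{i,t}-b^\phi_{i,t})_+\le\lambda^\phi_{i,t}+2\zeta.\tag{6}$$
Let $Z_i^\phi$ be the sum of $(\lambda_{i,t}^\phi)^2$ over the season's young-audit rounds with $\mu_{i,t}>u_t$. Call $\phi$ *exposed* if $Z^\phi_i\ge16DQ$ for some young arm $i$.

Suppose that $\phi$ is exposed through $i$. This arm is watched with probability $1/M$. If it is watched, it is picked independently in each of those rounds with probability at least $1/Q$. The sum of $(\lambda_{i,t}^\phi)^2$ over these picks has mean at least $16D$ and terms in $[0,1]$. By Chebyshev's inequality, it is at least $8D$ with probability at least $3/4$. On $\mathcal E$, all these picks result in pulls.

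Consider (2) with $\psi=\phi^*$ and $\theta=\theta_i$, and write $\xi_t=r_t-\mu_{i,t}$. By (6), $S\ge\sum\lambda_t\xi_t+\frac78\sum\lambda_t^2$. By Hoeffding's lemma and Markov's inequality,
$$\sum\lambda_t\xi_t\ge-\tfrac18\sum\lambda_t^2-2D$$
except with probability $e^{-2D}\le1/4$. When all these events hold, $S\ge6D-2D\ge2D$.

Thus, with conditional probability at least $1/(2M)$, either $\phi^*$ accuses $\phi$ or $\mathcal E$ fails. Let $f_s'$ be the fraction of candidates that are exposed. Averaging over $\phi$ and using (5), we obtain
$$\mathbb E\sum_sf'_s\le2M\big(3(H+1)+n\Pr(\mathcal E^c)\big)=\tilde O(dM^2).\tag{7}$$

Now suppose that $\mathcal V$ is nonempty, as it is on $\mathcal E$. Consider a young-audit round whose best young arm $i$ has $\mu_{i,t}>u_t$. Since $u_t$ is at least the average of the bids $b^\phi_{i,t}$, (6) gives
$$\mu_{i,t}-u_t\le2\zeta+\frac1{|\mathcal V|}\sum_{\phi\in\mathcal V}\lambda^\phi_{i,t}.$$
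Sum this over the season. The terms $\lambda^\phi_{i,t}$ of an exposed candidate sum to at most $W$. For any other candidate, Cauchy–Schwarz bounds their sum by
$$\Big(W\sum_iZ_i^\phi\Big)^{1/2}\le4\sqrt D\,\big(K_s\sqrt{W/M}+\sqrt{WK_s}\big).$$
We have $\sum_sK_s\le2K$ and $W/M=\tilde O(\epsilon^{-2})$, and there are at most $n/W+1$ seasons. These last bounds therefore sum to $\tilde O(\sqrt d\,\epsilon n)$. By (7) and (1), exposed candidates contribute $\tilde O(dWM^2)=\tilde O(d\epsilon n)$ in expectation. The terms $2\zeta$ contribute $\tilde O(d\epsilon n)$ as well. ∎

### 4.4 Proof of Theorem 1

In every round,
$$\mu_t^*-\mu_{I_t,t}\le2(\mu_t^*-u_t)_++(u_t-\mu_{J_t,t})+\mathbf 1[\text{audit pull}](u_t-\mu_{I_t,t})_++\mathbf 1[\text{calibration pull}].$$
To check this when $I_t\ne J_t$, note that $(\mu_t^*-u_t)_++u_t-\mu_{J_t,t}\ge0$. Lemmas 5 and 6 bound the expected sum of the first term by $\tilde O(d\epsilon n)$.

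The expected sum of the second term is $4\,\mathbb E\sum_{t\text{ main}}(u_t-r_t)$. By Lemma 1, a run with $N$ main pulls contributes at most $F(N)+1$ to this sum. The same holds for one season of a young arm, by averaging over its bidders. By Lemma 3, there are $\tilde O(d\bar K)$ runs and young-arm seasons in total, with at most $n$ pulls. Cauchy–Schwarz gives the bound
$$\tilde O\big(d\sqrt{d\bar Kn}+d^{3/2}\epsilon n\big)=\tilde O(d^{3/2}\epsilon n).$$

For the third term, we may work on $\mathcal E$. An audit pull is made only when $u_t$ is below the upper end of the audit interval. Hence $N$ pulls that feed one interval contribute at most $1+4\sqrt{\iota N}+2\epsilon N$.

- For an old arm that is audited in an epoch, this is at most $5\iota z_i+2\epsilon N$. By Lemma 3, the expected total is $\tilde O(d\epsilon n)$.
- For young arms, the number of triples of a season, a watched arm and a block is at most $M\sum_s(K_s/M+1)=O(\bar K)$. The total is $\tilde O(\sqrt{\bar Kn}+\epsilon n)=\tilde O(\epsilon n)$.

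Finally, each node makes at most $W$ calibration pulls in expectation. The fourth term therefore contributes at most $2DMW=\tilde O(d\epsilon n)$. Since $\epsilon\le2\epsilon_0$, the theorem follows. ∎

## 5 Lower Bound

Sharing a basis does not always help. If a common curve has narrow features at unknown ages, locating them can be as hard as learning each arm separately.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $4\le K\le n$ and $1\le L\le n/64$. For every algorithm there is an instance with at most $K$ arms, satisfying (A1) with $d=1$ and (A2), on which*
$$\mathbb E\,\mathrm R(n)\ge c\max\{\sqrt{Kn},\,L^{1/3}n^{2/3}\}.$$
*The second bound is attained by instances in which all arms have the same curve. If $L\le K$, this curve has total variation at most $1$.*

*Proof.* Constant curves with simultaneous arrivals give the classical bound $\Omega(\sqrt{Kn})$ [3, Theorem 5.1].

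For the second bound, put
$$h=\tfrac1{16}(L/n)^{1/3},\qquad J=\max\{2,\lfloor\min(K,L)/2\rfloor\},\qquad m=\lfloor L/(8hJ)\rfloor\ge1.$$
Let $w$ be the largest even integer with $2Jmw\le n$, and put $P=mw$. Since $L/(16hJ)\le m\le L/(8hJ)$ and $n/L\ge64$, we have $Jmw\ge n/4$ and $w\le8hn/L$. In particular, $h^2w\le1/64$.

Use $2J\le K$ arms with $t_i=(i-1)P+1$ and Bernoulli rewards. Divide the first $2JP$ rounds into $2J$ periods, each consisting of $m$ slots of $w$ rounds. In period $p$, say that arm $i\le p$ is on *lap* $p-i$.

Draw $y_1,\dots,y_m$ independently and uniformly from $\{0,\dots,J-1\}$. The common curve equals $1/2$ except on $m$ triangular bumps:
$$g\big(y_kP+(k-1)w+x\big)=\tfrac12+\tfrac{2h}{w}\min\{x,w-x\},\qquad 1\le k\le m,\quad 1\le x\le w.$$
Its slope is at most $2h/w$, and it is constant from age $JP$ onwards. So (A2) holds with constant $2hJP/w=2hJm\le L$. Its total variation is at most $2hm\le L/(4J)$, which is at most $1$ when $L\le K$.

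In slot $k$ of any period, only the arm on lap $y_k$ can have mean above $1/2$. Fix $k$ and all $y_{k'}$ with $k'\ne k$. Let $\mathbb P_y$ be the law of the first $2JP$ rounds when $y_k=y$, and let $\mathbb P_\varnothing$ be the law with bump $k$ deleted. Let $N_y$ count the pulls in slot $k$ of an arm on lap $y$. Then
$$\sum_yN_y\le2Jw,\qquad \mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_y)\le4h^2\,\mathbb E_\varnothing N_y .$$

In periods $J+1,\dots,2J$, every lap $0,\dots,J-1$ is occupied. The total excess over $1/2$ available in slot $k$ of these periods is $Jwh/2$. Let $X_y\in[0,1]$ be the fraction of it that the learner's pulls would collect if $y_k=y$. Then $\sum_yX_y\le1$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_y\mathbb E_yX_y\le\frac1J+2h\sqrt w\le\frac34 .$$
Each slot thus contributes expected regret at least $Jwh/8$. Summing over the slots gives $mJwh/8\ge nh/32$, and some fixed choice of $y_1,\dots,y_m$ attains this value. ∎

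For $L=K$, the hard curve is a constant plus the difference of two bounded nonincreasing functions. It therefore fits the linear model of [12], which allows signed weights. The regret is $\tilde O(\sqrt{Kn})$ if this basis is known and $\Omega(K^{1/3}n^{2/3})$ if it is not. So (A2) cannot simply be dropped from Theorem 1. The hard curve itself is not monotone.

## 6 Conclusion

For a fixed rank and curves that are $L$-Lipschitz in log-age, the minimax regret with an unknown decay basis lies between $\sqrt{Kn}+L^{1/3}n^{2/3}$ and $\sqrt{Kn}+L^{1/2}n^{5/6}$, up to logarithmic factors and in the parameter range of Theorem 2. When $K\ge Ln^{2/3}$, the existence of a shared basis is therefore enough for the optimal $\sqrt{Kn}$ rate.

Three questions remain open. The first is to close the gap between the additive terms and to remove the extra factor $\sqrt d$ relative to [12]. The second is to obtain a polynomial-time algorithm, since our treatment of young arms enumerates $\Phi$. The third is whether monotonicity of each curve can replace (A2).
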